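\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tk}{\mathcal{T}_k}
\newcommand{\Iu}{\mathbb{I}_{\mathcal{Q}_u}(q)}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Prescribed-Time Stability in Switching Systems with Resets: A Direct Comparison Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two main theorems of Ochoa, Espitia, and Poveda on prescribed-time stability of switching systems with resets, inputs, and possibly unstable modes. As in their work, each mode has a Lyapunov function with monomial bounds and a linear dissipation inequality, resets increase these functions by at most a fixed factor, and two sufficiently slow timers limit the switching rate and the time spent in unstable modes. The proof subtracts a multiple of a small negative power of the blow-up gain from the timer-weighted Lyapunov function. After multiplication by an integrating factor, the difference never increases. This gives one estimate, uniform in the initial gain, that contains all three cases of both theorems. No time-rescaled system, input-to-state stability theorem, or restart argument is needed. For gains of order greater than one, the same computation gives the best possible exponent for the decay of the input term.
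\end{abstract}

\section{INTRODUCTION}

Prescribed-time (PT) control uses a gain that blows up at a chosen instant to force convergence by that instant. For ordinary differential equations, the analysis usually follows one of two routes, both surveyed in \cite{SYL}. One multiplies the state by a power of the gain, as in the work of Song, Wang, Holloway, and Krstic \cite{SWHK}. The other stretches the finite horizon to an infinite one. Scalar differential inequalities underlie both routes; see \cite{ZZ}, \cite[Props.~11--12]{SYL}, and \cite[Lemmas~5--6]{KKT}. These inequalities concern systems without jumps.

For switching and impulsive systems on an infinite horizon, stability and input-to-state stability (ISS) under average dwell-time and activation-time constraints are well understood \cite{HM,HLT,YL,LTL}. The constraints can be generated by timers inside a hybrid dynamical system (HDS) \cite{GST,PT}, and the timers can then be placed in the exponent of a Lyapunov function \cite{YL,PT,LTL}.

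Ochoa, Espitia, and Poveda \cite{OEP} joined these two lines of work. Their Theorem~1 treats stable modes, and their Theorem~2 admits unstable ones. Each asserts PT stability, PT-ISS, or PT-ISS with convergence, according to how the input enters the dissipation inequality. Their proof, which is the only proof of the full statements known to us, has four layers. It constructs a time-dilated HDS and matches its solutions with the original ones. It describes the hybrid time domains using results on timer automata. It proves two ISS lemmas, modeled on \cite{CT}, by a sublevel-set argument. Finally, it obtains convergence by restarting the ISS estimate at half of the elapsed dilated time. Quoting an ISS theorem for switching systems would shorten this route only by moving the work into the quoted theorem.

In this paper, we replace all four layers by elementary monotonicity arguments along the original solution. The contributions are the following:

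\vspace{0.1cm}
(a) We prove Theorems~1 and~2 of \cite{OEP} together, for all horizons, gain orders, and initial gains. The key fact is that, for small $\theta$, the power $\mu^{-\theta}$ of the gain $\mu$ decays more slowly than the Lyapunov function is forced to decay. A multiple of $\mu^{-\theta}$ therefore absorbs the input, and convergence is obtained in the same line as ISS. The proof, given in Section~\ref{sec:main}, uses only the chain rule and integration over finitely many intervals.

\vspace{0.1cm}
(b) The result is slightly more general than the original one. The Lyapunov functions may grow by any fixed factor at resets, provided the dwell-time condition accounts for that factor. The vector fields may depend on the gain, and the estimate requires no regularity of the vector fields or reset maps.

\vspace{0.1cm}
(c) For gains of order greater than one, a shifted power of $\mu$ gives the optimal decay exponent for the input term under the same assumptions.

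\vspace{0.1cm}
The weighted Lyapunov function used below is the one in \cite{OEP}, which follows \cite{YL,PT,LTL}. Comparison with a supersolution is classical \cite[Sec.~3.4]{Kh}, and our use of $\mu^{-\theta}$ is an additive counterpart of the state scaling in \cite{SWHK}. What we add is the observation that this supersolution, together with a linear lower bound on $\mu$ in terms of its own integral, proves the hybrid theorems outright.

Section~\ref{sec:prelim} recalls the solution and stability concepts. Section~\ref{sec:theorems} contains the main result and its proof. Section~\ref{sec:appl} gives consequences for convergence rates and for the length of solutions, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $|z|_{\A}$ for the distance from $z$ to $\A$, and $\mathbb{I}_{\mathcal{O}}$ for the indicator of a set $\mathcal{O}$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at zero. A nonnegative function $\beta(v,s)$ is in $\mathcal{KL}$ if it is nondecreasing in $v$, nonincreasing in $s$, and tends to zero as $v\to0^+$ and as $s\to\infty$. A function $\beta(v,s,j)$ is in $\mathcal{KLL}$ if fixing either $s$ or $j$ leaves a function in $\mathcal{KL}$.

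\subsection{Hybrid Dynamical Systems with Inputs}

We use the solution concept of \cite{GST,CT} for the HDS
\[
z\in C,\quad \dot z\in F(z,u);\qquad\qquad z\in D,\quad z^+\in G(z).
\]
A solution pair $(z,u)$ is defined on a hybrid time domain $\dom z=\bigcup_j I_j\times\{j\}$. Here $I_0,I_1,\dots$ is a finite or infinite sequence of possibly degenerate intervals, $I_0$ starts at $0$, and $\max I_j=\min I_{j+1}$. The initial state lies in $C\cup D$. On each $I_j$, the input is measurable and locally bounded, $z$ is locally absolutely continuous, and the flow conditions hold almost everywhere. The jump conditions hold at each passage from $(t,j)$ to $(t,j+1)$. The supremum of $|u|$ up to the hybrid time $(t,j)$ is denoted by $|u|_{(t,j)}$.

Every point of $\dom z$ is reached through finitely many intervals and jumps. Hence, a scalar quantity cannot exceed its initial value if it is locally absolutely continuous with almost everywhere nonpositive derivative during flows, and does not increase at jumps. We call such a quantity \emph{nonincreasing}.

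\subsection{Blow-Up Gains and PT Stability via Flows}

Given $T>0$ and a real order $k\ge1$, the gain is the component $\mu$ of $z$ that obeys
\begin{equation}\label{gain}
\dot\mu=\frac{k}{T}\mu^{1+\frac1k},\qquad \mu^+=\mu,\qquad \mu(0,0)=\mu_0\ge1.
\end{equation}
Since $\mu^{-1/k}$ has derivative $-1/T$, we have $\mu(t)=T^k/(\Upsilon-t)^k$ on $[0,\Upsilon)$, where $\Upsilon:=T\mu_0^{-1/k}$ is the prescribed time. Let
\[
\Tk(t):=\int_0^t\mu(t')\,dt'.
\]
This is the function $\Tk$ of \cite{OEP}. It equals $T\ln(\mu/\mu_0)$ for $k=1$ and $\frac{T}{k-1}\big(\mu^{1-1/k}-\mu_0^{1-1/k}\big)$ for $k>1$, and it diverges as $t\to\Upsilon$. The following notions are those of \cite[Defs.~2--3]{OEP}.

\begin{definition}
A set $\A$ is \emph{PT-ISS via flows} (PT-ISS$_{\mathrm F}$) if there are $\beta\in\mathcal{KLL}$ and $\gamma\in\mathcal{K}$ such that every solution pair satisfies, on its whole domain,
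\begin{equation}\label{iss}
|z(t,j)|_{\A}\le\beta\big(|z(0,0)|_{\A},\Tk(t),j\big)+\gamma\big(|u|_{(t,j)}\big).
\end{equation}
It is \emph{PT stable via flows} (PT-S$_{\mathrm F}$) if \eqref{iss} holds without the input term. It is \emph{PT-ISS and convergent via flows} (PT-ISS-C$_{\mathrm F}$) if, for some such $\beta,\gamma$ and some $\beta_c\in\mathcal{KL}$, every solution pair satisfies
\[
|z(t,j)|_{\A}\le\beta_c\Big(\beta\big(|z(0,0)|_{\A},\Tk(t),j\big)+\gamma\big(|u|_{(t,j)}\big),\ \Tk(t)\Big).
\]
\end{definition}

\section{PT-ISS IN SWITCHING SYSTEMS WITH RESETS}\label{sec:theorems}

\subsection{Model and Main Assumption}

Let $\Q$ be a finite set of modes, partitioned into stable modes $\Q_s$ and unstable modes $\Q_u$. Fix $\tau_d,\tau_a>0$, $N_0\ge1$, and $T_0\ge0$. The state is $z=(x,\tau,\rho,q,\mu)$, where $\tau$ is the dwell-time timer and $\rho$ is the activation-time timer. The flow and jump sets are
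\[
C:=\R^n\times[0,N_0]\times[0,T_0]\times\Q\times\R_{\ge1},\qquad D:=\{z\in C:\tau\ge1\}.
\]
The gain follows \eqref{gain}, and the other components follow
\begin{equation}\label{hds}
\begin{aligned}
&\dot x=\mu f_q(x,u,\tau,\mu), && \frac{\dot\tau}{\mu}\in\Big[0,\frac1{\tau_d}\Big], && \frac{\dot\rho}{\mu}\in\Big[0,\frac1{\tau_a}\Big]-\Iu, && \dot q=0,\\
&x^+=R_q(x), && \tau^+=\tau-1, && \rho^+=\rho, && q^+\in\Q\setminus\{q\}.
\end{aligned}
\end{equation}
The set of interest is $\A:=\{z\in C:x=0\}$. Because $C$ is closed, contains $D$, and contains the image of every jump, solutions stay in $C$. In particular, $|z|_{\A}=|x|$ along every solution.

\begin{assumption}\label{ass}
There are $C^1$ functions $V_q(x,\tau)$ and constants $p,c_1,c_2,c_3>0$, $\ c_4,b,\ell\ge0$, and $r\ge1$ such that, for all $z\in C$, $u\in\R^m$, and $\eta\in[0,1/\tau_d]$,
\begin{align}
c_1|x|^p\le V_q(x,\tau)&\le c_2|x|^p,\label{A1}\\
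\big\langle\nabla V_q(x,\tau),\,(f_q(x,u,\tau,\mu),\eta)\big\rangle&\le\big(b\,\Iu-c_3\big)V_q(x,\tau)+c_4\mu^{-\ell}|u|^p,\label{A2}
\end{align}
and, for all $z\in D$ and $q'\in\Q\setminus\{q\}$,
\begin{equation}\label{A3}
V_{q'}(R_q(x),\tau-1)\le r\,V_q(x,\tau).
\end{equation}
\end{assumption}

Section~\ref{sec:original} checks that this assumption follows from the hypotheses of \cite{OEP}.

\subsection{One Estimate for Stable and Unstable Modes}\label{sec:main}

The main result is stated in terms of the constants
\[
\lambda:=c_3-\frac{\ln r}{\tau_d}-\frac{b}{\tau_a},\qquad M:=r^{N_0}e^{bT_0},\qquad \theta:=\min\Big\{\ell,\frac{\lambda T}{2k}\Big\}.
\]

\begin{thm}\label{main}
Let $T>0$ and $k\ge1$. Suppose that Assumption~\ref{ass} holds and that $\lambda>0$. Then every solution pair of \eqref{gain}, \eqref{hds} satisfies
\begin{equation}\label{estimate}
c_1|x(t,j)|^p\le Mc_2\,e^{-\lambda\Tk(t)}|x(0,0)|^p+\frac{2Mc_4}{\lambda}\,\mu(t)^{-\theta}\,|u|_{(t,j)}^p
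\end{equation}
for all $(t,j)\in\dom z$. Moreover, with comparison functions that do not depend on $\mu_0$:
\begin{enumerate}[(a)]
\item If $c_4=0$, then $\A$ is PT-S$_{\mathrm F}$.
\item If $c_4>0$, then $\A$ is PT-ISS$_{\mathrm F}$.
\item If $c_4>0$ and $\ell>0$, then $\A$ is PT-ISS-C$_{\mathrm F}$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} Fix a solution pair and abbreviate $s:=\Tk(t)$, so that $\dot s=\mu$. All derivatives are taken with respect to $t$, almost everywhere during flows.

\vspace{0.1cm}\noindent
\textsl{Step 1: The Weighted Lyapunov Function.} Let $W:=r^{\tau}e^{b\rho}\,V_q(x,\tau)$. The weight $r^\tau e^{b\rho}$ lies in $[1,M]$, so \eqref{A1} gives
\begin{equation}\label{sandwich}
c_1|x|^p\le W\le Mc_2|x|^p.
\end{equation}
A jump divides the weight by $r$, so $W^+\le W$ by \eqref{A3}. During flows, the logarithmic derivative of the weight is
\[
\dot\tau\ln r+b\dot\rho\le\mu\Big(\frac{\ln r}{\tau_d}+\frac b{\tau_a}-b\,\Iu\Big),
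\]
and $\dot V_q/\mu$ is bounded by \eqref{A2} with $\eta=\dot\tau/\mu$. The indicators cancel in the product rule, leaving
\begin{equation}\label{Wdot}
\dot W\le\mu\big(-\lambda W+Mc_4\,\mu^{-\ell}|u|^p\big).
\end{equation}

\noindent
\textsl{Step 2: Comparison with a Power of the Gain.} Let $h:=\mu^{-\theta}$, so that $-\dot h=\frac{\theta k}{T}\mu^{1/k}h$. Since $1\le\mu^{1/k}\le\mu$, the choice of $\theta$ gives
\begin{equation}\label{barrier}
\mu^{-\ell}\le h,\qquad -\dot h\le\tfrac\lambda2\,\mu h.
\end{equation}
Fix $(t^*,j^*)\in\dom z$ and set $K:=\frac{2Mc_4}{\lambda}|u|^p_{(t^*,j^*)}$. Up to that hybrid time, \eqref{Wdot} and \eqref{barrier} give
\[
\frac{d}{dt}(W-Kh)\le\mu\big(-\lambda W+\tfrac\lambda2Kh\big)+\tfrac\lambda2\mu Kh=-\lambda\mu\,(W-Kh).
\]
Jumps leave $s$ and $h$ unchanged and do not increase $W$. Therefore,
\[
e^{\lambda s}\,(W-Kh)\quad\text{is nonincreasing up to }(t^*,j^*).
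\]
Its initial value is at most $W(0,0)$, so $W\le e^{-\lambda s}W(0,0)+Kh$ at $(t^*,j^*)$. Together with \eqref{sandwich}, this is \eqref{estimate}.

\vspace{0.1cm}\noindent
\textsl{Step 3: The Comparison Functions.} By \eqref{gain} and \eqref{hds}, the quantities $\tau+j-s/\tau_d$ and $s/T-\mu$ are unchanged by jumps and have nonpositive derivatives. Hence,
\begin{equation}\label{clocks}
j\le N_0+s/\tau_d,\qquad \mu\ge1+s/T.
\end{equation}
Let $\alpha:=\lambda/(3p)$. The first inequality gives $e^{-\lambda s/p}\le e^{-2\alpha s}e^{\alpha\tau_d(N_0-j)}$. Taking $p$th roots in \eqref{estimate} and using $(v+w)^{1/p}\le(2v)^{1/p}+(2w)^{1/p}$, we obtain
\begin{equation}\label{root}
|x(t,j)|\le\kappa_1e^{-2\alpha s-\alpha\tau_dj}\,|x(0,0)|+\kappa_2\,\mu^{-\theta/p}\,|u|_{(t,j)},
\end{equation}
where $\kappa_1:=(2Mc_2/c_1)^{1/p}e^{\alpha\tau_dN_0}$ and $\kappa_2:=(4Mc_4/(\lambda c_1))^{1/p}$. Define
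\[
\beta(v,s,j):=\kappa_1v\,e^{-\alpha(s+\tau_dj)},\qquad\gamma(v):=\kappa_2v,\qquad g(s):=\max\big\{e^{-\alpha s},\,(1+s/T)^{-\theta/p}\big\}.
\]
By \eqref{root} and the second inequality in \eqref{clocks},
\[
|z(t,j)|_{\A}\le g(s)\Big[\beta\big(|z(0,0)|_{\A},s,j\big)+\gamma\big(|u|_{(t,j)}\big)\Big].
\]
Since $g\le1$, this proves (a) and (b). If $\ell>0$, then $\theta>0$ and $g$ decreases to zero, which proves (c) with $\beta_c(v,s):=v\,g(s)$. None of these functions involves $\mu_0$. \hfill$\blacksquare$

\subsection{The Theorems of Ochoa, Espitia, and Poveda}\label{sec:original}

We now restate the two original theorems with their mode-dependent constants. Case (i) below is \cite[Thm.~1]{OEP} and case (ii) is \cite[Thm.~2]{OEP}. We omit their Lipschitz and continuity hypotheses, which are not needed.

\begin{cor}\label{original}
Let $T>0$ and $k\ge1$. Suppose that there are $C^1$ functions $V_q$, positive constants $p,c_{q,1},\dots,c_{q,5}$, and $\chi\in(0,1]$ such that, over the ranges in Assumption~\ref{ass}:
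\begin{itemize}
\item $c_{q,1}|x|^p\le V_q\le c_{q,2}|x|^p$;
\item the left side of \eqref{A2} is at most $-c_{q,3}V_q+c_{q,4}\Delta(\mu)|u|^p$ for $q\in\Q_s$, and at most $c_{q,5}V_q+c_{q,4}\Delta(\mu)|u|^p$ for $q\in\Q_u$;
\item inequality \eqref{A3} holds with $\chi$ in place of $r$.
\end{itemize}
Put $c_i:=\min_qc_{q,i}$ for $i=1,3$, $\ c_i:=\max_qc_{q,i}$ for $i=2,5$, and $r:=c_2/c_1$. Assume one of the following:
\begin{enumerate}[(i)]
\item $\Q_u=\emptyset$, the timer $\rho$ is omitted from the model, and $\tau_d>\ln(r)/c_3$;
\item $\Q_u\ne\emptyset$ and $\displaystyle 1>\frac{\ln r}{c_3\tau_d}+\frac1{\tau_a}\Big(1+\frac{c_5}{c_3}\Big)$.
\end{enumerate}
Then $\A$ is PT-S$_{\mathrm F}$ if $\Delta\equiv0$, PT-ISS$_{\mathrm F}$ if $\Delta\equiv1$, and PT-ISS-C$_{\mathrm F}$ if $\Delta(\mu)=\mu^{-\ell}$ with $\ell>0$.
\end{cor}

\noindent\textbf{Proof:} Take $c_4=0$ if $\Delta\equiv0$, and $c_4=\max_qc_{q,4}$ otherwise. Take $\ell=0$ if $\Delta$ is constant. In case (i), append $\rho\equiv0$ to the solution and take $b=T_0=0$ and any $\tau_a>0$. In case (ii), take $b=c_3+c_5$. Since $\chi\le1\le r$, Assumption~\ref{ass} holds. In each case, the displayed condition is exactly $\lambda>0$, so Theorem~\ref{main} applies. \hfill$\blacksquare$

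\begin{remark}[The Reset Condition]
When $\chi\le1$, Theorem~\ref{main} also applies with $r=1$, so the term $\ln r$ can be dropped from (i) and (ii). That term is needed for the weaker condition $V_{q'}(R_q(x),\tau-1)\le\max_oV_o(x,\tau)$, which is what the proofs in \cite{OEP} use and what their switched linear application satisfies. This condition is covered too: by \eqref{A1}, it implies \eqref{A3} with $r=c_2/c_1$.
\end{remark}

\begin{remark}[Dependence on the Gain]
In the model of \cite{OEP}, $f_q$ does not depend on $\mu$. Letting $\mu\to\infty$ in \eqref{A2} then reduces the case $\ell>0$ to the case $c_4=0$. We have not used this shortcut, because their application to intermittent feedback does involve gain-dependent vector fields.
\end{remark}

\section{APPLICATIONS TO CONVERGENCE RATES AND LENGTH OF SOLUTIONS}\label{sec:appl}

Nothing in this section is needed for the results above. Throughout, the hypotheses of Theorem~\ref{main} are in force.

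\subsection{Convergence Rates}

For $k=1$, we have $e^{-\mathcal{T}_1(t)}=(\mu_0/\mu(t))^T$, and \eqref{root} becomes
\[
|x(t,j)|\le\kappa_1\Big(\frac{\mu_0}{\mu(t)}\Big)^{2\alpha T}e^{-\alpha\tau_dj}\,|x(0,0)|+\kappa_2\,\mu(t)^{-\theta/p}\,|u|_{(t,j)}.
\]
This recovers the power-law bounds of \cite[Cor.~1]{OEP}, now also in the presence of unstable modes. For $k>1$, the exponent $\theta$ can be raised to $\ell$.

\begin{prop}\label{rate}
Let $k>1$ and $\nu:=\max_{y\ge0}\big\{\frac{2\ell k}{\lambda T}y^{1/k}-y\big\}\in[0,\infty)$. Then \eqref{estimate} holds with $\mu(t)^{-\theta}$ replaced by $(1+\nu)^\ell\mu(t)^{-\ell}$.
\end{prop}

\noindent\textbf{Proof:} Step 2 applies to any $C^1$ function $h$ of $\mu$ that satisfies \eqref{barrier}. Take $h:=\big(\frac{1+\nu}{\mu+\nu}\big)^\ell$. Since $\mu\ge1$, we have $\mu^{-\ell}\le h\le(1+\nu)^\ell\mu^{-\ell}$. By the definition of $\nu$,
\[
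-\dot h=\frac{\ell k}{T}\,\frac{\mu^{1/k}}{\mu+\nu}\,\mu h\le\frac\lambda2\,\mu h.
\]
Thus \eqref{barrier} holds, and the claim follows. \hfill$\blacksquare$

\begin{example}
The exponent in Proposition~\ref{rate} cannot be improved in general. Consider one stable mode with $f=-x+\mu^{-\ell/2}u$ and $V=x^2$. Since $2xf\le-x^2+\mu^{-\ell}u^2$, Assumption~\ref{ass} holds with $p=2$, $b=0$, and $r=c_1=\dots=c_4=1$. For $x(0)=0$ and $u\equiv1$, the monotonicity of $\mu$ gives
\[
x(t)=\int_0^te^{\Tk(t')-\Tk(t)}\mu(t')^{1-\ell/2}\,dt'\ge\big(1-e^{-\Tk(t)}\big)\,\mu(t)^{-\ell/2}.
\]
\end{example}

\begin{remark}
The proof of \cite[Thm.~1]{OEP} displays the particular function $\beta_c(v,s)=v\min\{e^{-\kappa s},\mu^{-\ell}\}$, for a constant $\kappa>0$. That formula is not part of the theorem, and we do not claim it, because it fails in general. Indeed, $f=-x$ satisfies the hypotheses for every $\ell$. For $k=\mu_0=1$, its solutions are $x=x(0)\mu^{-T}$, which are not $O(\mu^{-\ell})$ when $\ell>T$ and $x(0)\ne0$.
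\end{remark}

\subsection{Length of Solutions}

The last step of the proofs in \cite{OEP} concerns whether solutions reach the prescribed time. This also follows from \eqref{estimate} and \eqref{clocks}. A solution is \emph{complete} if $t+j$ is unbounded on its domain, and \emph{maximal} if it cannot be extended.

\begin{prop}
Every complete solution flows up to the prescribed time, that is, $\sup\{t:(t,j)\in\dom z\}=\Upsilon$. If each $f_q$ is continuous and $u$ is a continuous function of $t\in[0,\Upsilon)$, then the same holds for every maximal solution, unless it ends at a state with $q\in\Q_u$ and $\rho=0$.
\end{prop}

\noindent\textbf{Proof:} Suppose that the supremum is $\bar t<\Upsilon$. By \eqref{clocks}, there are finitely many jumps, so the solution is not complete. Now assume the continuity hypotheses and let the solution be maximal. By \eqref{estimate}, $z$ is bounded on its last interval, and hence $\dot z$ is essentially bounded there. Thus $z$ has a limit in $C$ at $\bar t$, which is attained by maximality. If $q\in\Q_s$ or $\rho>0$ at this state, choose $\dot\tau=0$ and $\dot\rho=-\mu\,\Iu$. Peano's existence theorem then extends the flow, which is a contradiction. \hfill$\blacksquare$

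\vspace{0.1cm}
The exception is part of the model: when $\tau_a>1$, a state with $q\in\Q_u$, $\rho=0$, and $\tau<1$ can neither flow nor jump.

\section{CONCLUSIONS}\label{sec:concl}

Under the Lyapunov and timer conditions of \cite{OEP}, the prescribed-time stability theorems for switching systems with resets follow from the monotonicity of $e^{\lambda\Tk}(W-K\mu^{-\theta})$ and two elementary bounds on the jump count and the gain. Stable and unstable modes, and all three input cases, are handled by one computation in the original time variable. The argument relies on the dissipation inequalities being linear in $V_q$. Nonlinear supply rates, such as those in \cite{LTL}, are not treated here.

\begin{thebibliography}{99}

\bibitem{SYL} Y. Song, H. Ye, and F. L. Lewis, ``Prescribed-time control and its latest developments,'' arXiv:2210.12712, 2022.

\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.

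\bibitem{ZZ} B. Zhou and K.-K. Zhang, ``A linear time-varying inequality approach for prescribed time stability and stabilization,'' \emph{IEEE Trans. Cybernetics}, vol.~53, pp.~1880--1889, 2023.

\bibitem{KKT} P. Krishnamurthy, F. Khorrami, and A. Tzes, ``Prescribed-time stability properties of interconnected systems,'' arXiv:2405.00224, 2024.

\bibitem{HM} J. P. Hespanha and A. S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1999.

\bibitem{HLT} J. P. Hespanha, D. Liberzon, and A. R. Teel, ``Lyapunov conditions for input-to-state stability of impulsive systems,'' \emph{Automatica}, vol.~44, 2008.

\bibitem{YL} G. Yang and D. Liberzon, ``Input-to-state stability for switched systems with unstable subsystems: A hybrid Lyapunov construction,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{LTL} S. Liu, A. Tanwani, and D. Liberzon, ``ISS and integral-ISS of switched systems with nonlinear supply functions,'' \emph{Math. Control Signals Systems}, vol.~34, 2022.

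\bibitem{GST} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{PT} J. I. Poveda and A. R. Teel, ``A framework for a class of hybrid extremum seeking controllers with dynamic inclusions,'' \emph{Automatica}, vol.~76, 2017.

\bibitem{OEP} D. E. Ochoa, N. Espitia, and J. I. Poveda, ``Prescribed-time control in switching systems with resets: A hybrid dynamical systems approach,'' arXiv:2308.16368, 2023. Statement numbers refer to the 2023 preprint.

\bibitem{CT} C. Cai and A. R. Teel, ``Characterizations of input-to-state stability for hybrid systems,'' \emph{Systems \& Control Letters}, vol.~58, 2009.

\bibitem{Kh} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
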